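# Simultaneous Matchings: Factor 5/6 for Two Constraint Sets and the Asymptotic Threshold for Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(X\cup D,E)$ be an edge-weighted bipartite graph, and let $k$ constraint sets cover $X$. A *simultaneous matching* is a set of edges whose restriction to each constraint set is a matching. Elbassioni, Katriel, Kutz and Mahajan approximated its maximum weight within a factor of $2/(k+1)$. For $k=2$ we give a randomised polynomial-time $5/6$-approximation, and we show that $5/6$ is exactly the integrality gap of the natural linear program. For every fixed $\delta>0$ and all sufficiently large $k$, we give a randomised $(1-1/e+k^{-1/2-\delta})$-approximation that runs in $2^k\,\mathrm{poly}$ time. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm beats $1-1/e+O(\log^{3/2}k/\sqrt k)$ for large constant $k$, even with unit weights. Under that assumption, the best possible factor is therefore $1-1/e+k^{-1/2+o(1)}$.

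## 1 Introduction

A single *AllDifferent* constraint is a bipartite matching problem between variables and values. When several such constraints share variables, their matchings must agree on the shared part. Elbassioni, Katriel, Kutz and Mahajan [7] formalised this as follows.

**SIM-W-MATCH**

*Input:* a bipartite graph $G=(X\cup D,E)$ with non-negative rational edge weights $w$, and a family $\mathcal F\subseteq 2^X$ of constraint sets that cover $X$.

*Feasible solution:* a set $M\subseteq E$ such that $M\cap(C\times D)$ is a matching for every $C\in\mathcal F$.

*Output:* a feasible solution of maximum weight.

The unit-weight case is SIM-MATCH. We call the elements of $X$ *variables* and those of $D$ *values*. We write $k=|\mathcal F|$, and $\mathrm{Opt}$ denotes the optimum. The factor of a randomised algorithm refers to its expected weight.

It was shown in [7] that the problem is APX-hard already for $k=2$, and that a factor of $2/(k+1)$ can be reached in $2^k\,\mathrm{poly}$ time. Madarasi [16] obtained the same factor in strongly polynomial time, relative to a linear program and for a more general problem. For $k=2$, which he calls *double matching*, this factor is $2/3$. He also proved that beating $949/950$ is NP-hard in that case [17].

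Two general results already imply better factors, and they are the right benchmarks.

- SIM-W-MATCH is a separable assignment problem, so the method of Fleischer, Goemans, Mirrokni and Sviridenko [11] gives $1-1/e$ in $2^k\,\mathrm{poly}$ time (see Section 3.1).
- For $k=2$ it is a submodular welfare problem with two players (see Section 4), so the algorithm of Buchbinder, Feldman, Naor and Schwartz [4] gives $3/4$.

For two players with demand oracles, Feige and Vondrák [10] obtain $13/17$, and $5/6$ when the fractional solution is half-integral. For the related maximum coverage problem, $1-1/e$ can be beaten when the sets have bounded size [1, 3].

We improve on both benchmarks. Section 2 shows that the constant $1-1/e$ cannot be improved uniformly in $k$ unless P = NP. Under randomised reductions, it bounds the possible advantage by $O(\log^{3/2}k/\sqrt k)$. Section 3 achieves an advantage of $k^{-1/2-\delta}$ for every fixed $\delta>0$ and large $k$. That result is asymptotic, and we claim no new factor for small $k\ge3$. Section 4 gives the factor $5/6$ for $k=2$ and shows that it is optimal relative to the linear program of [7]. Whether another method can beat $5/6$ remains open.

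## 2 Hardness of SIM-MATCH for large $k$

**Theorem 1.** *Consider the task of distinguishing instances of SIM-MATCH with $\mathrm{Opt}=|X|$ from those with $\mathrm{Opt}\le(1-1/e+\gamma)|X|$.*

*(a) For every $\gamma>0$, it is NP-hard for every sufficiently large constant $k$.*

*(b) There is an absolute constant $C$ such that, for every sufficiently large constant $k$, it is NP-hard under randomised reductions with $\gamma=C(\ln k)^{3/2}/\sqrt k$.*

### 2.1 A covering problem

We start from a version of Feige's coverage reduction [8] that has many disjoint perfect covers. Obtaining them from the symmetry of 3-colourings is an idea of [9] and of Khot, Lipton, Markakis and Mehta [15]. We include a proof because we need the number of covers to be polynomial in $1/\varepsilon$.

**Lemma 1.** *For every $\varepsilon\in(0,1/20]$ there are constants $N$ and $m$, with $6\le m\le\varepsilon^{-O(1)}$, for which the following problem is NP-hard. The input is a family $(S_j)_{j\in J}$ of $N$-element subsets of an $n$-element set $\Omega$, with every element in exactly $m$ sets. The task is to distinguish two cases.*

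*Yes: the family splits into $m$ partitions of $\Omega$.*

*No: for every $q$, any $q$ of the sets cover at most $\Phi(qN)$ elements, where*
$$\Phi(x)=(1-2/e+\varepsilon)\,n+(1/e+\varepsilon)\,x .$$

*Proof.* It is NP-hard to distinguish 3-colourable 5-regular graphs $H$ from those in which every 3-colouring leaves a fixed positive fraction of the edges monochromatic [9].

Let $U=E(H)^\ell$ and $V=V(H)^\ell$. Join $u\in U$ to $v\in V$ if each coordinate of $v$ is an end of the corresponding edge of $u$. This graph is biregular. A label of $u$ colours the two ends of each of its $\ell$ edges differently, so there are $m=6^\ell$ labels. A label of $v$ colours each coordinate. A label $a$ of $u$ restricts to a label $\pi_{uv}(a)$ of a neighbour $v$. A labelling *satisfies* the pair $uv$ if its two labels agree in this sense.

In the negative case, Raz's theorem [19] says that every labelling satisfies at most a $2^{-\Omega(\ell)}$ fraction of the adjacent pairs. Choose $\ell=O(\log(1/\varepsilon))$ so that this fraction is at most $\varepsilon^2$.

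An element of $\Omega$ is a vertex $v\in V$ together with one neighbour $u_b$ of $v$ for each label $b$ of $v$. For $u\in U$ and a label $a$ of $u$, put
$$S_{u,a}=\{(v,(u_b)_b): v\text{ is adjacent to }u\text{ and }u_{\pi_{uv}(a)}=u\}.$$
These sets have the same constant size $N=n/|U|$, and every element lies in $3^\ell2^\ell=m$ of them.

Given a proper colouring of $H$, permute the three colours separately in each coordinate. This produces $m$ labellings that satisfy all adjacent pairs and together use every $(u,a)$ once. The sets of each labelling partition $\Omega$.

In the negative case, choose $q=\alpha|U|$ sets. Let $p_{v,b}$ be the fraction of neighbours $u$ of $v$ that have a chosen set $S_{u,a}$ with $\pi_{uv}(a)=b$. Then $\mathbb E_v\sum_bp_{v,b}\le\alpha$.

At most an $\varepsilon\alpha$ fraction of $U$ has more than $1/\varepsilon$ chosen labels. Give every other $u$ a random chosen label, if it has one, and give each $v$ its best label. In expectation this satisfies at least an $\varepsilon(\mathbb E_v\max_bp_{v,b}-\varepsilon\alpha)$ fraction of the pairs. Hence $\mathbb E_v\max_bp_{v,b}\le\varepsilon+\varepsilon\alpha$.

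Fix $v$, and write $\sigma=\sum_bp_{v,b}$ and $P=\max_bp_{v,b}$. If $P<1$, the uncovered fraction of the elements at $v$ is
$$\prod_b(1-p_{v,b})\ge e^{-\sigma/(1-P)}\ge e^{-\sigma}-P\ge \frac{2-\sigma}e-P.$$
The middle step is the weighted AM–GM inequality, and the final bound is trivial if $P=1$. Averaging over $v$ and using $\alpha n=qN$ finishes the proof. ∎

### 2.2 The reduction

Let $D=J\times[N]$, so that $|D|=mn$. Call a map $h:D\to\Omega$ *admissible* if $h(j,\cdot)$ is a bijection onto $S_j$ for every $j$. In the No case, a uniformly random admissible map satisfies
$$\mathbb E|h(A)|\le\Phi(|A|)\qquad\text{for every }A\subseteq D.\tag{1}$$
Indeed, if $A$ contains $a_j$ pairs with first coordinate $j$, the left side equals the expected coverage when each $S_j$ is chosen independently with probability $a_j/N$.

For an integer $r$ chosen below, let $X=[m]\times[r]\times\Omega$, so that $|X|=r|D|$. The variable $(i,c,\omega)$ has *type* $(i,c)$ and *class* $i$. Choose an admissible map $h_{i,c}$ for each type, and join each value $d$ to the variables $(i,c,h_{i,c}(d))$.

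Each constraint set will be a union of types from distinct classes. Two distinct types *conflict* if they lie in a common constraint set. A value has exactly one neighbour of each type. So $M$ is feasible exactly when each variable has degree at most one and each value uses a conflict-free family of types.

In the Yes case, let the value $(j,t)$ take all its neighbours of class $i$, where $S_j$ belongs to the $i$-th partition. This covers every variable once. Thus $\mathrm{Opt}=|X|$ for every choice of the maps.

*Proof of Theorem 1(a).* Greedily colour $J$ with $\chi=Nm$ colours so that intersecting sets get different colours, and fix an order on each $S_j$. Let $c$ range over all $r=(N!)^\chi$ tuples of $\chi$ permutations of $[N]$. The bijection $h_{i,c}(j,\cdot)$ is given by the permutation that $c$ assigns to the colour of $j$. For a random $c$, the sets through any one element receive independent uniform bijections. So in the No case $\sum_c|h_{i,c}(A)|\le r\Phi(|A|)$ by (1).

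Create one constraint set for each pair of types from different classes. Each value can then use only one class. If $A_i$ is the set of values that use class $i$, then in the No case
$$|M|\le\sum_ir\Phi(|A_i|)\le(1-1/e+2\varepsilon)|X|.$$
The number of constraint sets depends only on $\varepsilon$. It can be raised to any larger constant by adding singleton constraint sets, which impose no new restriction. ∎

### 2.3 Reducing the number of constraint sets

For part (b) we sample the maps, in the spirit of Trevisan's degree reduction [22]. We must also use far fewer conflicts. A value can then mix classes, and we have to show that mixing does not pay. Set
$$r=\lceil\varepsilon^{-2}\ln(4m)\rceil,\qquad \Lambda=\lceil44\ln(mr)\rceil,\qquad s=\lceil20\Lambda\ln(mr)\rceil .$$

**Lemma 2.** *The types can be covered by at most $sr$ constraint sets, each containing one type from every class, so that the following holds. Every conflict-free family of more than $r/3$ types has a* main class *$i$ such that, if $f$ of its types lie outside class $i$, these together conflict with at least $\Lambda f$ types of class $i$.*

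*Proof.* In each of $s$ independent rounds, put the $r$ types of every class in an independent random order. The types in the same position form a constraint set. A conflict-free family occupies distinct positions in every round. Let $t=\lceil r/(4\Lambda)\rceil\le r/9$, and consider two bad events.

(i) Two families of $t$ types each, with no class in common, have a conflict-free union. Exposing first the classes of one family bounds the probability by $(mr)^{2t}(1-t/r)^{st}\le(mr)^{-3t}$.

(ii) For some class $i$ and some $1\le f<t$, a conflict-free family of $f$ types outside class $i$ conflicts with fewer than $\Lambda f$ types of class $i$. Here $\Lambda f<r/4$. Fix $i$, the family, and a set of $\Lambda f$ types of class $i$. That set contains all the conflicting types with probability at most $4^{-sf}$. So the event has probability at most $\sum_{f\ge1}m(mr)^fr^{\Lambda f}4^{-sf}\le\sum_{f\ge1}(mr)^{-17\Lambda f}$.

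Fix an outcome in which neither event occurs, and take a conflict-free family of more than $r/3\ge3t$ types. Some class $i$ contributes at least $t$ of them. Otherwise the classes could be split into two groups that each contribute at least $t$, which is event (i). Since (i) fails, we also have $f<t$. The failure of (ii) now gives the claim. ∎

We use the following facts on negative association (NA) [6, 14]. The indicators of a uniformly random subset of fixed size are NA. A union of independent NA families is NA. So are functions of disjoint subfamilies, if they are all increasing or all decreasing. A sum $Y$ of NA variables in $[0,1]$ obeys Hoeffding's inequality and
$$\mathbb E\,e^{-\theta Y}\le\exp\bigl(-(1-e^{-\theta})\,\mathbb EY\bigr)\qquad(\theta\ge0).\tag{2}$$

*Proof of Theorem 1(b).* Take the constraint sets from Lemma 2, and choose the maps $h_{i,c}$ independently and uniformly. Assume the No case.

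A *profile* either marks a value as *small*, or gives it a main class $i$ and a set $\mathcal P$ of *foreign* types outside class $i$. We require $\mathcal P$ to conflict with at least $\Lambda|\mathcal P|$ types of class $i$. By Lemma 2, every feasible $M$ has a profile in which the small values are those of degree at most $r/3$, and the foreign types are the types used outside the main class.

Fix a profile. Let $A_i$ be the set of values with main class $i$. Let $B_{i,c}\subseteq A_i$ consist of those values with a foreign type in conflict with $(i,c)$. Let $f$ be the total number of foreign types over all values, and put
$$\kappa=\sum_{i,c}|B_{i,c}|\ge\Lambda f,\qquad Z=\sum_{i,c}|h_{i,c}(A_i)|,\qquad Z'=\sum_{i,c}|h_{i,c}(A_i\setminus B_{i,c})|.$$
Every $M$ with this profile satisfies
$$|M|\le Z'+f+\frac r3\Bigl(|D|-\sum_i|A_i|\Bigr).\tag{3}$$
We control $Z$ and the loss $Y=Z-Z'\in[0,\kappa]$ separately.

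The number $Z$ is a sum of $|X|$ NA indicators, and it depends on the profile only through the sets $A_i$. Hence
$$Z\le\mathbb EZ+\varepsilon|X|\tag{4}$$
holds for all profiles, except with probability at most $(m+1)^{|D|}e^{-2\varepsilon^2r|D|}\le1/4$.

To bound $Y$, first expose each $h_{i,c}$ on $A_i\setminus B_{i,c}$. Let $U_x$ indicate that the variable $x=(i,c,\omega)$ has not yet been hit. These indicators are NA. Conditionally on the exposure, $Y$ is a sum of NA indicators with mean $\sum_xb_xU_x$, where $b_x\in[0,1]$ depends only on the profile. Explicitly,
$$1-b_x=\prod_{j:\,\omega\in S_j}\Bigl(1-\frac{a'_j}{N-a_j}\Bigr),$$
where $a_j$ and $a_j'$ count the pairs $(j,\cdot)$ in $A_i\setminus B_{i,c}$ and in $B_{i,c}$. (If one of these $a_j$ equals $N$, then $U_x=0$ and we set $b_x=0$.)

Apply (2) conditionally with $\theta=0.1$, and then to $\sum_xb_xU_x$ with $\theta=1-e^{-0.1}$. This gives $\mathbb Ee^{-Y/10}\le e^{-0.09\,\mathbb EY}$. By Markov's inequality,
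$$Y\ge0.9\,\mathbb EY-10f\ln(mr)-10|D|\ln(16m)\tag{5}$$
fails with probability at most $(mr)^{-f}(16m)^{-|D|}$. The sum of $(mr)^{-f}$ over all profiles is at most
$$\Bigl(1+m\bigl(1+\tfrac1{mr}\bigr)^{mr}\Bigr)^{|D|}\le(4m)^{|D|}.$$
So with probability at least $1/2$, both (4) and (5) hold for all profiles. In that case
$$Z'\le\mathbb EZ'+0.1\kappa+\varepsilon|X|+10f\ln(mr)+10|D|\ln(16m).$$
By (1), $\mathbb EZ'\le(1-2/e+\varepsilon)|X|+(1/e+\varepsilon)(r\sum_i|A_i|-\kappa)$. Substitute this into (3), using $1/3<1/e$ and $1/e-0.1>1/4$:
$$|M|\le(1-1/e+3\varepsilon)|X|-\frac\kappa4+11f\ln(mr)+10|D|\ln(16m).$$
We have $\kappa/4\ge11f\ln(mr)$ and $10\ln(16m)\le20\varepsilon^2r\le\varepsilon r$. Hence $|M|\le(1-1/e+4\varepsilon)|X|$.

We have used $O(\varepsilon^{-2}\ln^3(1/\varepsilon))$ constraint sets. This is at most $k$ when $\varepsilon$ is a sufficiently large constant multiple of $(\ln k)^{3/2}/\sqrt k$. Padding with singletons completes the proof. ∎

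## 3 Approximating SIM-W-MATCH for large $k$

### 3.1 The factor $1-1/e$

We first recall the argument of [11]. A *configuration* of a value $d$ is a set of its neighbours that contains at most one variable from each constraint set. In particular, it has at most $k$ elements.

The *configuration LP* chooses a distribution $\mu_d$ on the configurations of each value $d$. With $y_{dv}=\Pr_{K\sim\mu_d}[v\in K]$, it maximises $\sum w_{vd}\,y_{dv}$ subject to $\sum_dy_{dv}\le1$ for every variable $v$. Its optimum is at least $\mathrm{Opt}$. Separating the dual amounts to finding a heaviest configuration, which can be done by dynamic programming over the subsets of $\mathcal F$. The ellipsoid method thus gives an optimal solution of polynomial support in $2^k\,\mathrm{poly}$ time.

Suppose that every value *selects* one configuration. Assign each variable along its heaviest edge to a value that selected it, if there is one. The result is feasible.

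For a variable $x$ and a threshold $t\ge0$, say that $d$ *covers* $(x,t)$ if its configuration contains $x$ and $w_{xd}>t$. Let $p_d$ be the probability of this under $\mu_d$, and let
$$z=\sum_dp_d\le1,\qquad Q=\sum_dp_d^2,\qquad \Pi=\prod_d(1-p_d).$$
The LP value is $\sum_x\int_0^\infty z\,dt$. The expected weight of the solution is $\sum_x\int_0^\infty\Pr[(x,t)\text{ is covered}]\,dt$. So it suffices to compare the covering probability of each pair with its $z$. Independent selection misses the pair with probability
$$\Pi\le e^{-z-Q/2}\le e^{-z}-Q/8,\tag{6}$$
and $1-e^{-z}\ge(1-1/e)z$.

### 3.2 Going beyond $1-1/e$

**Theorem 2.** *For every fixed $\delta>0$ there is a $k_0$ such that, for $k\ge k_0$, SIM-W-MATCH has a randomised $(1-1/e+k^{-1/2-\delta})$-approximation. It runs in $2^k\,\mathrm{poly}$ time, where the degree of the polynomial depends on $\delta$.*

Half of the values will select at random, and the other half will respond to them. Two-stage schemes of this kind appear in [2, 10]. The difficulty here is that many responding values may be drawn to the same variables. We limit this by choosing which patterns of intersection they respond to.

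Assume $\delta\le1/2$, and set
$$\eta=k^{-\delta/3},\qquad L=\lceil3/\delta\rceil+2,\qquad\alpha=\eta/k,\qquad\lambda=\eta^2/\sqrt k .$$
In this section, implicit constants depend only on $\delta$.

An indexed family of at least two configurations is *tight* if its intersection is non-empty, and omitting any one member enlarges the intersection by a factor of at most $1/\eta$. Thus, if $K$ is a member of a tight family and $Z$ is the intersection of the others, then
$$|K\cap Z|\ge\eta|Z|>0.\tag{7}$$

**Lemma 3.** *Any $L$ configurations with a common variable contain a tight subfamily.*

*Proof.* While the family is not tight, omit a member so that the intersection grows by a factor greater than $1/\eta$. The size of the intersection stays between $1$ and $k$. So there are fewer than $3/\delta$ omissions, and more than two members remain. ∎

The *score* $\beta$ of a family is $\lambda$ if the family is tight and $0$ otherwise. If the family has exactly two members $K,K'$, we add $\alpha|K\cap K'|$ to its score. The algorithm is as follows.

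1. Declare each value *early* or *late*, independently with probability $1/2$.
2. Each early value $d$ draws $K_d\sim\mu_d$ and a uniform sign $\epsilon_d$. If $\epsilon_d=-1$, it selects $K_d$. Otherwise it selects a fresh sample from $\mu_d$.
3. Write $\epsilon_T=\prod_{d\in T}\epsilon_d$. For each configuration $K$ in the support of the LP solution, compute
$$a(K)=\sum_T\beta\bigl(K,(K_d)_{d\in T}\bigr)\,\epsilon_T,$$
where $T$ ranges over the sets of early values with $1\le|T|<L$. Let $\hat a(K)$ be the point of $[-1/4,1/4]$ nearest to $a(K)$.
4. Each late value $d$ independently selects $K$ with probability $\mu_d(K)\bigl(1+\hat a(K)-\mathbb E_{K'\sim\mu_d}\hat a(K')\bigr)$.

Step 4 defines a probability distribution, and all steps take polynomial time for fixed $\delta$. We first show that the truncation in Step 3 has little effect.

**Lemma 4.** *For every fixed $K$ and every fixed division into early and late values, $\|a(K)\|_2=O(\eta)$ and $\|a(K)-\hat a(K)\|_2=O(1/k)$.*

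*Proof.* Let $N_v$ count the early values $d$ with $v\in K_d$. Given the $K_d$, the quantity $a=a(K)$ is a polynomial of degree less than $L$ in the signs. Its second moment is
$$\sigma^2\le2\alpha^2k\sum_{v\in K}N_v+2\lambda^2\sum_{v\in K}2^{N_v}\le\frac{4\eta^2}k\sum_{v\in K}2^{N_v}.$$
Since $\sum_dy_{dv}\le1$, we have $\mathbb E\,2^{LN_v}\le\exp(2^L)$. Minkowski's inequality gives $\mathbb E\sigma^{2L}=O(\eta^{2L})$.

Bonami's inequality [18] states that $\|P\|_q\le(q-1)^{L/2}\|P\|_2$ for $q\ge2$ and every polynomial $P$ of degree at most $L$ in independent uniform signs. Hence $\mathbb Ea^{2L}=O(\eta^{2L})$, which gives the first claim. The second follows from $(a-\hat a)^2\le4^{2L-2}a^{2L}$ and $\eta^{L}\le1/k$. ∎

*Proof of Theorem 2.* Fix a pair $(x,t)$. We show that it is covered with probability at least $(1-1/e+\Omega(\lambda))z$. This suffices, because $\lambda=k^{-1/2-2\delta/3}$.

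For the analysis, let the late values also draw independent samples $K_d\sim\mu_d$. Let $\mathbb E_d$ denote expectation over $K_d$ alone, and let $I_d$ indicate that $d$ would cover $(x,t)$ with $K_d$. Given Steps 1 and 2, a late value covers the pair with probability $p_d+\mathbb E_d[(I_d-p_d)\hat a(K_d)]$.

*Two easy cases.* We have $\mathbb E|I_d-p_d|\le2p_d$. By Lemma 4, the probability of a miss therefore differs from $\Pi$ by $O(\eta z)$. If $z\le1/2$, then $1-\Pi\ge0.78z$. If some $p_d$ exceeds $1/(4L)$, then $Q=\Omega(1)$ in (6). In both cases the claim holds for large $k$.

From now on, assume that $z\ge1/2$ and that all $p_d\le1/(4L)$. Then $\Pi\ge4^{-z}\ge1/4$. Put
$$g_d=\frac{I_d-p_d}{1-p_d}.$$
The positive part of $g_d$ is $I_d$. Its negative part $g_d^-$ is at most $2p_d$, and $\mathbb E|g_d|=2p_d$.

*Expanding the probability of a miss.* Let $\Delta=\sum_{d\text{ late}}\mathbb E_d[g_d\,a(K_d)]$, and define $\hat\Delta$ in the same way from $\hat a$. Then $|\hat\Delta|\le1/2$, and $\|\Delta-\hat\Delta\|_2=O(1/k)$ by Lemma 4. Let
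$$u=\prod_{d\text{ early}}\Bigl(1-\frac{I_d+p_d}2+\epsilon_d\frac{I_d-p_d}2\Bigr)\prod_{d\text{ late}}(1-p_d).$$
We have $0\le u\le1$ and $\mathbb Eu=\Pi$. Given the division and the early $K_d$ and $\epsilon_d$, the probability of a miss is
$$u\prod_{d\text{ late}}\bigl(1-\mathbb E_d[g_d\hat a(K_d)]\bigr)\le ue^{-\hat\Delta}\le u(1-\hat\Delta+\hat\Delta^2).$$
Therefore
$$\Pr[\text{miss}]\le\Pi-\mathbb E[u\Delta]+2\,\mathbb E\Delta^2+O(1/k).\tag{8}$$

For each variable $v$, define
$$J_v=\sum_d\mathbb E[\mathbf 1_{v\in K_d}I_d],\qquad Y_v=\sum_d\mathbb E[\mathbf 1_{v\in K_d}\,g_d^-],$$
and let $W=\sum_vJ_v^2$. We have $Y_v\le2\sum_dy_{dv}p_d$, together with $\sum_dy_{dv}\le1$ and $\sum_vy_{dv}\le k$. The Cauchy–Schwarz inequality gives
$$\sum_vY_v^2\le4kQ.\tag{9}$$

*The linear term.* Write $\beta_R$ for the score of $(K_d)_{d\in R}$. Then
$$\Delta=\sum_T\gamma_T\epsilon_T,\qquad\text{where }\gamma_T=\sum_{d\text{ late}}\mathbb E_d[g_d\,\beta_{T\cup\{d\}}].$$
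The coefficient $\gamma_T$ depends only on the division and on $(K_d)_{d\in T}$. Given these, $u\epsilon_T$ has mean $2^{-|T|}\,\Pi\prod_{d\in T}g_d$. A specified member of a set $R$ is its only late member with probability $2^{-|R|}$. Hence
$$\mathbb E[u\Delta]=\Pi\sum_{R\subseteq D,\ 2\le|R|\le L}|R|\,2^{1-2|R|}\;\mathbb E\Bigl[\beta_R\prod_{d\in R}g_d\Bigr].\tag{10}$$
We treat the two parts of the score in turn.

Let $c_{dv}=\mathbb E[\mathbf 1_{v\in K_d}\,g_d]$. Then $\sum_dc_{dv}=J_v-Y_v$. Moreover, $|c_{dv}|\le2p_d$ and $\sum_v|c_{dv}|\le2kp_d$, so $\sum_{d,v}c_{dv}^2\le4kQ$. By (9), the $\alpha$-part of (10) is
$$\frac{\alpha\Pi}8\sum_v\Bigl((J_v-Y_v)^2-\sum_dc_{dv}^2\Bigr)\ge\frac{\alpha\Pi}8\Bigl(\frac W2-8kQ\Bigr)\ge\frac{\eta W}{64k}-\eta Q.\tag{11}$$

For the $\lambda$-part, we use the pointwise bound
$$\prod_{d\in R}g_d\ge\prod_{d\in R}I_d-\sum_{d\in R}g_d^-\prod_{d'\in R\setminus\{d\}}|g_{d'}|.$$
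The expected number of $L$-element sets of values on which all $I_d$ equal $1$ is at least $(z-1/4)^L/L!\ge4^{-L}/L!$. The configurations of such a set all contain $x$, so Lemma 3 gives it a tight subset $R$. Given the configurations on $R$, the expected number of such $L$-element supersets of $R$ is at most $\prod_d(1+p_d)\le e$. Thus
$$\sum_R\mathbb E\Bigl[\mathbf 1_{R\text{ tight}}\prod_{d\in R}I_d\Bigr]\ge\frac{4^{-L}}{e\,L!}=\Omega(1).$$

For the subtracted terms, fix $T=R\setminus\{d\}$ and its configurations. By (7) and the LP constraints, the expected number of $d\notin T$ for which $T\cup\{d\}$ is tight is at most $1/\eta$. Since $g_d^-\le2\sqrt Q$, the subtracted terms of the tight sets have total expectation at most
$$\frac{2\sqrt Q}\eta\prod_d(1+2p_d)\le\frac{2e^2\sqrt Q}\eta .$$
The coefficients $\Pi|R|2^{1-2|R|}$ in (10) are $\Theta(1)$, and $\lambda\sqrt Q/\eta=\eta\sqrt{Q/k}\le\eta Q+1/k$. Together with (11), this gives
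$$\mathbb E[u\Delta]\ge\Omega(\lambda)+\frac{\eta W}{64k}-O(\eta Q+1/k).\tag{12}$$

*The quadratic term.* Let $Z_T=\bigcap_{d\in T}K_d$ and $H_v=J_v+Y_v$. If $Z_T$ is empty, then $\gamma_T=0$. Otherwise (7) gives
$$|\gamma_T|\le\Bigl(\alpha+\frac\lambda{\eta|Z_T|}\Bigr)\sum_{v\in Z_T}H_v .$$
As $1\le|Z_T|\le k$, the Cauchy–Schwarz inequality yields $\gamma_T^2\le(4\eta^2/k)\sum_{v\in Z_T}H_v^2$. The $\epsilon_T$ are orthonormal, and $\sum_T\Pr[v\in Z_T]\le\prod_d(1+y_{dv})\le e$. Using (9), we get
$$\mathbb E\Delta^2\le\frac{4e\eta^2}k\sum_vH_v^2=O(\eta^2)\Bigl(\frac Wk+Q\Bigr).\tag{13}$$

*Conclusion.* Substituting (6), (12) and (13) into (8) gives
$$\Pr[\text{miss}]\le e^{-z}-\Omega(\lambda)-\Bigl(\frac18-O(\eta)\Bigr)Q-\Bigl(\frac\eta{64}-O(\eta^2)\Bigr)\frac Wk+O(1/k).$$
For large $k$ both brackets are positive, and $1/k=o(\lambda)$. So the pair is covered with probability at least $1-e^{-z}+\Omega(\lambda)\ge(1-1/e+\Omega(\lambda))z$. ∎

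Theorems 1(b) and 2 together determine the exponent of the advantage over $1-1/e$.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the factors attainable in randomised polynomial time with a constant number $k$ of constraint sets is $1-1/e+k^{-1/2+o(1)}$ as $k\to\infty$. This holds for both SIM-MATCH and SIM-W-MATCH.*

## 4 The polytope for two constraint sets

Let $\mathcal F=\{C_1,C_2\}$. The linear relaxation studied in [7] maximises $\sum w_{xd}\,\xi_{xd}$ over $\xi\in\mathbb R^E_{\ge0}$, subject to
$$\sum_d\xi_{xd}\le1\quad(x\in X),\qquad\sum_{x\in C_i}\xi_{xd}\le1\quad(d\in D,\ i=1,2).$$
Denote its optimum by $\mathrm{LP}$. The vertices of this polytope need not be half-integral [7]. Nevertheless, a half-integral point attains the worst gap.

**Theorem 3.** *For $k=2$, a feasible solution of expected weight at least $\frac56\mathrm{LP}$ can be found in randomised polynomial time. There is a unit-weight instance with $\mathrm{Opt}=\frac56\mathrm{LP}$.*

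Consider a weighted bipartite graph between some set of variables and $D$. For $S\subseteq D$ and $u\in[0,1]^D$, define:

- $f(S)$, the maximum weight of a matching that uses only values in $S$;
- $f^+(u)$, the maximum weight of a fractional matching in which each value $d$ has degree at most $u_d$;
- $F(u)=\mathbb Ef(S)$, where $S$ contains each $d$ independently with probability $u_d$. We write $S\sim u$ for this distribution.

All three functions are monotone, and $f$ is submodular [21].

Put $X_0=C_1\cap C_2$, $X_1=C_1\setminus C_2$ and $X_2=C_2\setminus C_1$. Let $f_i,f_i^+,F_i$ be the functions of the subgraph on $X_i\cup D$. Every $S\subseteq D$ yields a feasible solution of weight $\sum_if_i(S_i)$, where $S_0=S$ and $S_1=S_2=D\setminus S$. The best $S$ yields $\mathrm{Opt}$.

We will round one of the three parts without loss, while the other two do at least as well as under independent rounding.

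**Lemma 5.** *Let $z\in[0,1]^D$ be rational, and put $z_0=z$ and $z_1=z_2=\mathbf 1-z$. For each $j\in\{0,1,2\}$ one can sample $S$ in polynomial time so that $\mathbb Ef_j(S_j)\ge f_j^+(z_j)$ and $\mathbb Ef_i(S_i)\ge F_i(z_i)$ for $i\ne j$.*

*Proof.* Take a fractional matching that attains $f_j^+(z_j)$. Give each value a private dummy neighbour, joined by an edge of weight zero. Use these edges to make the degree vector $u$ on $D$ equal to $z_j$.

Now apply dependent rounding [12]. Take a cycle of fractional edges or, if there is none, a maximal path. Shift its edges alternately up and down, by a random amount of mean zero, so that one of them becomes integral. Repeat until all edges are integral. This maintains a fractional matching and preserves its expected weight.

Only the ends of a path change their degree, and a path with both ends in $D$ has even length. So each step changes at most two coordinates of $u$, and if it changes two, it preserves their sum. By submodularity, both $F_i(u)$ and $F_i(\mathbf 1-u)$ are convex along such directions [5]. Their expectations therefore never decrease. Let $S_j$ be the support of the final vector $u$. ∎

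Before rounding, we pull the probabilities towards $1/2$, as Goemans and Williamson do for MAX SAT [13]. We use the map
$$\varphi(y)=\tfrac16+\tfrac23y,$$
applied coordinatewise. It satisfies $\varphi(1-y)=1-\varphi(y)$.

The analysis rests on the following matroid inequality. For a vector $y$, we write $y(N)=\sum_{v\in N}y_v$. The standard facts on matroids and matchings used below can be found in [20].

**Lemma 6.** *Let $\rho$ be the rank function of a matroid on $V$, and put $h(N)=\rho(V)-\rho(V\setminus N)$. Let $y\in[0,1]^V$, $z=\varphi(y)$ and $s\ge0$. Suppose that*
$$z(N)\ge h(N)\quad\text{and}\quad y(N)\ge h(N)-s\qquad\text{for all }N\subseteq V.$$
*Then $\mathbb E_{S\sim z}[\rho(V)-\rho(S)]\le\rho(V)/4+s/2$.*

*Proof.* We may delete loops and assume that $V\neq\emptyset$. Put $\ell_v=-\ln(1-z_v)$, so that $\ell_v\ge z_v>0$. Starting from $V_0=\emptyset$, choose $V_j\supsetneq V_{j-1}$ to maximise
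$$T_j=\frac{\ell(V_j\setminus V_{j-1})}{r_j},\qquad\text{where } r_j=\rho(V_j)-\rho(V_{j-1}),$$
until $V_j=V$. Each $V_j$ is a flat, so the denominators are positive. By maximality, $T_1\ge T_2\ge\cdots$. The first hypothesis, applied to the last layer, shows that all $T_j\ge1$.

Let $\rho_j$ be the rank function on the layer $V_j\setminus V_{j-1}$ after contracting $V_{j-1}$. Then $\ell(N)\le T_j\rho_j(N)$ for every subset $N$ of the layer, with equality for the whole layer.

We use the Poisson clock argument of [5]. Let each $v$ arrive at an independent exponential time of rate $\ell_v$. The set present at time $1$ is distributed as $S$. When the elements of the layer that have arrived have rank $q$, the elements outside their span have total rate at least $T_j(r_j-q)$. So the expected rank deficit of the layer at time $1$ is at most $r_je^{-T_j}$. By submodularity, $\rho(S)$ is at least the sum of the ranks of $S$ in the layers. Hence
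$$\mathbb E[\rho(V)-\rho(S)]\le\sum_jr_je^{-T_j}.$$

Let $\tau=\ln4$. The tangent to $-\ln(1-z)$ at $z=1/2$ gives
$$\ell_v\ge\ln2+2z_v-1=az_v+by_v,\qquad a=6\ln2-4,\quad b=4-4\ln2 .$$
Here $a,b>0$ and $a+b=\tau$.

Let $N$ be the union of the layers with $T_j<\tau$. These are the last layers, so $h(N)$ is the sum of their $r_j$. The two hypotheses give $\ell(N)\ge\tau h(N)-bs$, that is,
$$\sum_{j:\,T_j<\tau}r_j(\tau-T_j)\le bs.$$
We have $e^{-T}\le1/4$ for $T\ge\tau$, and $e^{-T}\le1/4+(\tau-T)/e$ for $1\le T\le\tau$. Therefore $\sum_jr_je^{-T_j}\le\rho(V)/4+bs/e$. Finally, $b/e<0.46$. ∎

**Lemma 7.** *For every weighted bipartite graph and every rational $y\in[0,1]^D$,*
$$f^+(\varphi(y))+2F(\varphi(y))\ge\tfrac52f^+(y).$$

*Proof. Unit weights.* Here $f$ is the rank function $\rho$ of a transversal matroid on $D$. By monotonicity, we may replace $y$ with the degree vector of a fractional matching that attains $f^+(y)$. Then $f^+(y)=y(D)$, and $y(N)\le\rho(N)$ for all $N$.

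Let $z=\varphi(y)$. Choose $A\subseteq D$ to minimise $\nu=\rho(A)+z(D\setminus A)$. Put $B=D\setminus A$ and $s=\rho(A)-y(A)\ge0$.

By the weighted König theorem, $f^+(z)=|X'|+z(D')$ for some vertex cover consisting of variables $X'$ and values $D'$. Since $\rho(D\setminus D')\le|X'|$, it follows that $f^+(z)\ge\nu$.

We apply Lemma 6 twice. First consider the restriction to $A$. For $N\subseteq A$, the minimality of $\nu$ gives $z(N)\ge\rho(A)-\rho(A\setminus N)$. Also,
$$y(N)=y(A)-y(A\setminus N)\ge\rho(A)-\rho(A\setminus N)-s.$$
So for $S\sim z$,
$$\mathbb E\rho(S\cap A)\ge\tfrac34\rho(A)-\tfrac s2.\tag{14}$$

Next, let $\rho'(N)=\rho(A\cup N)-\rho(A)$ be the rank function of the contraction by $A$, on the ground set $B$. Minimality gives $z(N)\le\rho'(N)$, and we also have $y(N)\le\rho'(N)+s$. For the dual of this contraction, the function $h$ of Lemma 6 is $h(N)=|N|-\rho'(N)$. So the lemma applies to the dual with the vectors $\mathbf 1-y$ and $\mathbf 1-z=\varphi(\mathbf 1-y)$. Its random set is $B\setminus S$, whose rank deficit is $h(S\cap B)$. This gives
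$$\mathbb E\rho'(S\cap B)\ge z(B)-\tfrac14\bigl(|B|-\rho'(B)\bigr)-\tfrac s2.\tag{15}$$

By submodularity, $\rho(S)\ge\rho(S\cap A)+\rho'(S\cap B)$. Combine (14) and (15) with $3z(B)=|B|/2+2y(B)$ and $\rho'(B)\ge y(B)-s$:
$$\begin{aligned}f^+(z)+2F(z)&\ge\tfrac52\rho(A)+3z(B)-\tfrac12\bigl(|B|-\rho'(B)\bigr)-2s\\&\ge\tfrac52\bigl(\rho(A)-s+y(B)\bigr)=\tfrac52y(D).\end{aligned}$$

*General weights.* Take an optimal dual solution for $f^+(y)$. It consists of numbers $p_d,q_x\ge0$ with $p_d+q_x\ge w_{xd}$ and $\sum_d y_dp_d+\sum_x q_x=f^+(y)$. Let $E'$ be the set of edges with $p_d+q_x=w_{xd}$.

For $t\ge0$, form two unit-weight graphs. The first has the edges of $E'$ with $p_d>t$, and the second has those with $q_x>t$. Call their matching functions $g_t$ and $\tilde g_t$. We claim that
$$f(S)\ge\int_0^\infty\bigl(g_t(S)+\tilde g_t(S)\bigr)\,dt.\tag{16}$$
Consider the matchings in $E'$ that use only values in $S$. By the greedy algorithm for transversal matroids, one of them covers a set of values of $p$-weight $\int g_t(S)\,dt$. Another covers a set of variables of $q$-weight $\int\tilde g_t(S)\,dt$. By the Mendelsohn–Dulmage theorem, a single matching in their union covers both sets. This proves (16).

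For a rational vector $u$ with common denominator $n$, apply the same argument to the graph with $n$ copies of each variable and $nu_d$ copies of each value $d$. By the integrality of bipartite $b$-matchings, this gives
$$f^+(u)\ge\int_0^\infty\bigl(g_t^+(u)+\tilde g_t^+(u)\bigr)\,dt.\tag{17}$$

By complementary slackness, a fractional matching that attains $f^+(y)$ is supported on $E'$ and saturates every vertex with a positive dual variable. Hence
$$\int_0^\infty\bigl(g_t^+(y)+\tilde g_t^+(y)\bigr)\,dt\ge\sum_dy_dp_d+\sum_xq_x=f^+(y).$$
Now apply the unit-weight case to every $g_t$ and $\tilde g_t$, and integrate over $t$. The lemma follows from (17) with $u=\varphi(y)$ and from the expectation of (16) over $S\sim\varphi(y)$. ∎

*Proof of Theorem 3.* Solve the linear program and put $y_d=\sum_{x\in X_0}\xi_{xd}$. Then
$$\mathrm{LP}\le f_0^+(y)+f_1^+(\mathbf 1-y)+f_2^+(\mathbf 1-y).$$
Apply Lemma 5 with $z=\varphi(y)$ and a uniformly random $j$. Output the union, over $i$, of maximum-weight matchings between $X_i$ and $S_i$. Since $\mathbf 1-z=\varphi(\mathbf 1-y)$, Lemma 7 applies to all three parts. The expected weight is therefore at least
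$$\sum_{i=0}^2\Bigl(\tfrac13f_i^+(z_i)+\tfrac23F_i(z_i)\Bigr)\ge\tfrac56\,\mathrm{LP}.$$

The tight example is a relative of the four-item example in [10]. Let $D=\{1,2,3,4\}$. For each pair $\{a,b\}\subseteq D$, take a variable $x_{ab}$ adjacent to $a$ and $b$. Put
$$X_0=\{x_{12},x_{34}\},\qquad X_1=\{x_{13},x_{24}\},\qquad X_2=\{x_{14},x_{23}\}.$$
The point $\xi\equiv1/2$ is feasible, so $\mathrm{LP}=6$. If $x_{12}$ takes the value $a$ and $x_{34}$ takes the value $b$, then no value is left for $x_{ab}$. Hence $\mathrm{Opt}\le5$, and the first part of the theorem gives equality. ∎
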